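\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sequential Search Models:\\ A Pairwise Score Approach and the Best Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well preference and search cost parameters can be learned from the order in which consumers search one pair of products, when product quality is endogenous and the match value distribution is unknown. Liu (2021) proposed the pairwise maximum rank (PMR) estimator for this problem and stated its strong consistency, without a rate. I show that the PMR estimator can be inconsistent, because the order is seen only for consumers who search at least one of the two products. I propose a pairwise score estimator that uses the same data, needs no bandwidth, and is strongly consistent despite this selection. Under boundedness conditions it converges at rate $n^{-2/7}$, with no smoothness imposed on the match value distribution. The exponent is the best possible: no estimator of either coefficient vector is uniformly faster than $n^{-2/7}(\log n)^{-3/2}$, even if taste shocks are known to be standard normal. In particular, the cube-root rate cannot be attained. I also give confidence sets that are valid in finite samples, and conditions under which the estimator recovers the unnormalized parameters and both match value distributions.
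\end{abstract}

\section{Introduction}

A consumer who must pay to inspect products starts with the most promising ones. The order of her searches therefore carries information about her tastes and her search costs. Extracting it by likelihood requires a distribution for the match values that search reveals. It also requires a model of unobserved quality, which is usually correlated with prices and list positions.

Liu (2021) proposed a way around both requirements. Fix two products and compare consumers according to which one they search first. Unobserved quality is common to all consumers, and the match value distribution enters only through a monotone function of the search cost. The main theorems of that paper state that the resulting pairwise maximum rank (PMR) estimator is strongly consistent for the directions of the preference vector $\beta$ and the search cost vector $\gamma$. No rate is given, and inference is left open.

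This paper determines how much such data can reveal. The starting point is that the order is recorded only if the consumer searches at least one of the two products. That event depends on the same taste shocks as the order does. It also depends on the consumer's fixed effect, her outside option and all other products, none of which the model restricts. Comparisons across consumers are distorted by this selection, and I give an example that meets Liu's assumptions in which the PMR estimator is inconsistent. A comparison of the two products at the same covariates is not distorted. I base a pairwise score estimator on that comparison.

The first result is that this estimator is strongly consistent (Theorem \ref{thm:cons}). It needs no matching of covariates, no bandwidth and no large support.

The second result is a rate (Theorem \ref{thm:rate}). Optimal search makes reservation utility convex in the search cost, whatever the match value distribution. Convexity yields the rate $n^{-2/7}$ for any fixed number of covariates.

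The third result, and the hardest, is that the exponent $2/7$ cannot be improved (Theorem \ref{thm:lower}). Finite-dimensional coefficients can usually be estimated much faster than the unknown functions that accompany them. Here the gain is at most a factor $(\log n)^{3/2}$. I do not determine the exact logarithmic factor.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} sets out the model, and Section \ref{sec:est} gives the estimator and the three theorems. Section \ref{sec:ext} covers match value distributions, added smoothness and inference. Proofs are in the appendices.

\section{Relevant Literature}\label{sec:lit}

Most empirical work on the model of Weitzman (1979) is parametric; Ursu, Seiler and Honka (2023) survey it. The closest paper is Liu (2021), from which I take the model, the data and the monotonicity of reservation utility in the search cost. I know of no later work that establishes a rate in that model. My description of selection uses the effective values of Kleinberg, Waggoner and Weyl (2016), Armstrong (2017) and Choi, Dai and Kim (2018).

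The estimator belongs to the maximum score family of Manski (1975, 1985). Goeree, Holt and Palfrey (2005) and Fox (2007) observe that exchangeable shocks order choice probabilities, and I apply their argument to search. Matzkin (1993) uses this ordering with shape-restricted utilities. Yan and Yoo (2019) use it with ranked data, and Komarova (2026) studies when it survives limited attention. The identification of $\gamma$ follows Han (1987).

With a linear index, maximum score converges at rate $n^{-1/3}$ (Kim and Pollard, 1990), which is minimax under a margin condition (Mukherjee, Banerjee and Ritov, 2021). Faster rates are possible when choice probabilities are smooth in the covariates; see Horowitz (1992) and, for a partially linear index, Krief (2014). That smoothness does not follow from the present model. My bound on the classification risk is the standard calculation of Mammen and Tsybakov (1999) and Tsybakov (2004). Their lower bounds concern an entire decision boundary and do not apply to finite-dimensional coefficients.

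The lower bound for the coefficients appears to be new. It compares two mixtures of models, as Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) do for nonsmooth functionals. It also represents weakly informative data as randomly erased, in the spirit of information percolation (Polyanskiy and Wu, 2020).

\section{Model}\label{sec:model}

Sections \ref{sec:prim} and \ref{sec:opt} recall the model of Liu (2021) and record a shape restriction. Section \ref{sec:obs} derives what the model implies for the consumers whose order is observed.

\subsection{Model Primitives}\label{sec:prim}

I suppress the consumer index $a$ when possible. The utility and the search cost of an inside good $k$ are
\[
u_k=x_k'\beta+\xi_k+\nu+\eta_k+\epsilon_k,\qquad c_k=\exp(z_k'\gamma),
\]
with $x_k\in\R^{q_x}$ and $z_k\in\R^{q_z}$. The quality $\xi_k$ is an unknown constant, on which the distribution of the covariates may depend in any way. The consumer knows her fixed effect $\nu$, her taste shocks $\eta_k$ and her outside utility $u_0$. She learns the match value $\epsilon_k$ by paying $c_k$. Match values are independent of each other and of everything known before search. Their distributions $F_k$ have finite means and are unknown to the researcher. I absorb the means into $\xi_k$, so $\E\epsilon_k=0$.

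\subsection{The Optimal Strategy}\label{sec:opt}

Let $G_k(w)=\E(\epsilon_k-w)^+$, and let $\phi_k=G_k^{-1}$ on $(0,\infty)$. The reservation utility is
\[
r_k=v_k+\nu+\eta_k,\qquad v_k=x_k'\beta+g_k(z_k'\gamma),\qquad g_k(t)=\xi_k+\phi_k(e^t).
\]
By Weitzman (1979), it is optimal to search in decreasing order of $r_k$, and to stop once the best utility in hand, including $u_0$, exceeds every remaining $r_k$.

\begin{lemma}\label{lem:shape}
A function $\phi:(0,\infty)\to\R$ equals $G^{-1}$ for some mean-zero match value $\epsilon$ if and only if it is convex and $\phi(c)+c\to0$ as $c\to\infty$. In that case all its slopes are at most $-1$, and $0\le\phi(c)+c\le\Var(\epsilon)/(4c)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

\subsection{The Observed Outcome}\label{sec:obs}

Fix inside goods $i\ne j$ and put $X=(x_i,x_j,z_i,z_j)$. Let $D=1$ if the consumer searches at least one of them. In that case let $Y=1$ if $i$ is the first of the two to be searched, and $Y=-1$ otherwise. The data are $n$ independent draws from $P$, the law of $(Y,X)$ given $D=1$. With $x=x_i-x_j$, define
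\begin{gather*}
\Delta=v_i-v_j=x'\beta+g_i(z_i'\gamma)-g_j(z_j'\gamma),\qquad \mu(X)=\E[Y\mid X,D=1],\\
T=\max\Big\{u_0,\ \max_{k\notin\{0,i,j\}}\min(r_k,u_k)\Big\}-\nu .
\end{gather*}
The unobserved threshold $T$ summarizes everything outside the pair. Its law given $X$ is unrestricted.

\begin{assumption}\label{as:shock}
Given $(X,T)$, the pair $(\eta_i,\eta_j)$ has a density that is positive on $\R^2$ and symmetric in its two arguments.
\end{assumption}

This holds when, as in Liu (2021), taste shocks are iid with a positive density and independent of the other primitives. It also allows correlated and heteroskedastic shocks.

\begin{lemma}\label{lem:sign}
Let Assumption \ref{as:shock} hold. Almost surely, $D=\ind\{\max(v_i+\eta_i,v_j+\eta_j)>T\}$, $\sgn\mu(X)=\sgn\Delta$, and
\begin{equation}\label{eq:margin}
|\mu(X)|\ge\Pr\big(|\eta_i-\eta_j|<|\Delta|,\ \eta_i>T-\max(v_i,v_j)\mid X\big).
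\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

\section{Estimator}\label{sec:est}

Section \ref{sec:pmr} explains why a new estimator is needed. Section \ref{sec:score} defines it and shows strong consistency. Section \ref{sec:rate} gives its rate and the lower bound. For a vector $b$, I write $b^{(k)}$ for its $k$th component, $\tilde b$ for all components but the first, and $b^*=b/\|b\|$.

\subsection{The Rank Estimator under Selection}\label{sec:pmr}

The PMR estimator presumes that a consumer with a larger $\Delta$ has a larger $\mu$. The next lemma shows that selection can break this ordering. Call a distribution function $H$ \emph{admissible} if it has a positive, bounded, continuous density and is not type I extreme value for any location and scale. Normal and logistic distributions are admissible.

\begin{lemma}\label{lem:flex}
Let $\eta_i,\eta_j$ be iid with an admissible distribution $H$ and independent of $(X,T)$. There are constants $d_0,\kappa,a_0>0$ and $\omega\in(0,1/2]$, depending only on $H$ and with $\kappa d_0\le1/8$, for which the following holds. Let $M(X)$ be any measurable function with $|M-\Delta|\le\omega|\Delta|$. On $\{|\Delta|\le d_0\}$, the law of $T$ given $X$ can be chosen so that
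\[
\Pr(D=1\mid X)=a_0,\qquad \mu(X)=\kappa M(X).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

Every law of $T$ arises in the model: with two inside goods and $u_0=0$, we have $T=-\nu$. Extreme value shocks must be excluded. For them the larger reservation utility is independent of which product attains it, so selection has no effect (see Fosgerau et al., 2018).

\begin{proposition}\label{prop:pmr}
(a) Under Assumption 2 of Liu (2021), the objective of the ideal PMR estimator is almost surely zero at every parameter value.

(b) For each admissible $H$ there is a model with iid $H$ taste shocks, satisfying Assumptions 1--2 of Liu (2021), with the following property. The smoothed PMR estimator, with Gaussian kernel and any bandwidth such that $\sigma_n\to0$ and $n\sigma_n\to\infty$, lies outside a fixed neighborhood of $\beta^*$ with probability tending to one.
\end{proposition}
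\begin{proof} See Appendix \ref{app:pmr}. \end{proof}

Part (b) covers the kernel and bandwidth of Liu's simulations. Theorems 1 and 2 of that paper therefore do not hold as stated.

\subsection{The Pairwise Score Estimator}\label{sec:score}

For a known $\rho\in(0,1)$, let $\bar\Theta$ be the set of all $\theta=(b,m,h_i,h_j)$ such that $|b^{(1)}|\ge\rho\|b\|>0$, $|m^{(1)}|\ge\rho\|m\|>0$, and $h_i,h_j:\R\to\R$ are nonincreasing. The true value is $\theta_0=(\beta,\gamma,g_i,g_j)$. Given $\Theta\subseteq\bar\Theta$, the \emph{pairwise score estimator} $\hat\theta=(\hat b,\hat m,\hat h_i,\hat h_j)$ is any maximizer over $\Theta$ of
\[
Q_n(\theta)=\frac1n\sum_{a=1}^nY_a\ind\{X_a\in A_\theta\},\qquad
A_\theta=\{x'b+h_i(z_i'm)-h_j(z_j'm)>0\}.
\]
A maximizer exists because $Q_n$ takes finitely many values. The qualities are absorbed by the levels of $h_i$ and $h_j$, so their endogeneity is harmless.

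Let $R=(\tilde x,z_i,z_j)$. The boundary of $A_\theta$ is the \emph{frontier} $x^{(1)}=p_\theta(R)$, where
\[
p_\theta(R)=-\{\tilde x'\tilde b+h_i(z_i'm)-h_j(z_j'm)\}/b^{(1)}.
\]
Write $A_0$ and $p_0$ for the true values. If $x^{(1)}$ is the price gap, $p_0(R)$ is the gap at which the two orders are equally likely.

\begin{assumption}\label{as:id}
Under $P$:

(a) $\theta_0\in\bar\Theta$, and $(x^{(1)},z_i^{(1)})$ has a density given the other components of $(x,z_i,z_j)$.

(b) There is a set $\cO$ of values of $R$, with positive probability, on which the density of $x^{(1)}$ given $R$ is positive in a neighborhood of $p_0(R)$. Let $P_\cO$ be the law of $R$ given $R\in\cO$.

(c) Under $P_\cO$, no nonzero linear combination of $\tilde x$ is almost surely a function of $(z_i,z_j)$. Moreover, if $z_i,z_i^\circ$ are drawn independently from $P_\cO$ given $z_j$, then $\Pr\big((z_i-z_i^\circ)'\gamma>0>(z_i-z_i^\circ)'m\big)>0$ for every unit vector $m\ne\gamma^*$.
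\end{assumption}

Parts (a) and (c) describe the kind of variation that the PMR estimator also relies on. All components other than $x^{(1)}$ and $z_i^{(1)}$ may be discrete. Part (b) says that the frontier passes through the data. It holds under Manski's condition that $x^{(1)}$ has an everywhere positive conditional density, but it also allows bounded covariates.\footnote{Liu (2021) imposes full support on differences between two consumers. That condition neither implies nor is implied by part (b).} It cannot simply be dropped. If covariates are bounded and $d_0/4\le\Delta\le d_0/2$, Lemma \ref{lem:flex} shows that all coefficients near $(\beta,\gamma)$ can generate the same data.

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{as:shock}--\ref{as:id} hold and let $\theta_0\in\Theta\subseteq\bar\Theta$. Then $\hat b^*\to\beta^*$ and $\hat m^*\to\gamma^*$ almost surely.
\end{theorem}
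\begin{proof} See Appendix \ref{app:cons}. \end{proof}

One may take $\Theta=\bar\Theta$, so no bound on the unknown functions is needed. The theorem applies to the example behind Proposition \ref{prop:pmr}(b).

\subsection{The Rate of Convergence}\label{sec:rate}

I now use convexity. For $K\ge1$, let $\Theta_K$ be the set of $\theta\in\bar\Theta$ with $\|b\|,\|m\|\in[1/K,K]$ and, for $l=i,j$,
\[
h_l(t)=\chi_l+\varphi_l(e^t),\qquad|\chi_l|\le K,\qquad\varphi_l\text{ convex},\qquad0\le\varphi_l(c)+c\le K/c .
\]
By Lemma \ref{lem:shape}, $\theta_0\in\Theta_K$ for large $K$ whenever the match values have finite variances. They need not have densities.

\begin{assumption}\label{as:rate}
$\theta_0\in\Theta_K$, and under $P$:

(a) $\|R\|\le K$, and the density of $x^{(1)}$ given $R$ is at most $K$.

(b) $|\mu(X)|\ge\min(|\Delta|,1)/K$.

(c) $P(R\in\cO)\ge1/K$, and on $\cO$ the density of $x^{(1)}$ given $R$ is at least $1/K$ within distance $1/K$ of $p_0(R)$.

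(d) Under $P_\cO$, all eigenvalues of $\E\Var(\tilde x\mid z_i,z_j)$, $\E\Var(\tilde z_i\mid z_i'\gamma,z_j)$ and $\E\Var(z_i'\gamma\mid z_j)$ are at least $1/K$.
\end{assumption}

The bound on $R$ can be arranged by discarding observations, which does not affect Lemma \ref{lem:sign}. By \eqref{eq:margin}, part (b) holds for large $K$ if the shock density is bounded away from zero on compact sets and $\Pr(T\le\max(v_i,v_j)+C\mid X)$ is bounded away from zero for some $C$. Parts (c) and (d) are quantitative forms of Assumption \ref{as:id}. Let $\mathcal P_K$ be the class of models, each with its set $\cO$, that satisfy Assumptions \ref{as:shock}--\ref{as:rate}. Let $\|\cdot\|_\cO$ be the norm of $L^2(P_\cO)$.

\begin{theorem}\label{thm:rate}
Let $\Theta=\Theta_K$. There is a constant $C$, depending only on $K,\rho,q_x,q_z$, such that for all $n$
\[
\sup_{\mathcal P_K}\E\Big[\|\hat b^*-\beta^*\|+\|\hat m^*-\gamma^*\|+\|p_{\hat\theta}-p_0\|_\cO\Big]\le Cn^{-2/7}.
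\]
\end{theorem}
\begin{proof} See Appendix \ref{app:rate}. \end{proof}

Let $\mathcal P_K(H)$ be the subclass in which taste shocks are iid with distribution $H$ and independent of the other primitives.

\begin{theorem}\label{thm:lower}
Let $q_x,q_z\ge2$ and let $H$ be admissible. For every sufficiently large $K$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check b}\ \sup_{\mathcal P_K(H)}\Pr\Big(\|\check b-\beta^*\|\ge c\,n^{-2/7}(\log n)^{-3/2}\Big)\ge\frac12,
\]
where the infimum is over all estimators. The same bound holds for $\gamma^*$. For the frontier,
\[
\liminf_{n\to\infty}\ n^{2/7}\inf_{\check p}\ \sup_{\mathcal P_K(H)}\E\|\check p-p_0\|_\cO\ge c .
\]
These bounds hold even for one fixed and known covariate distribution, and even if the covariates of consumers with $D=0$ are observed.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

The pairwise score estimator is thus rate optimal for the frontier, and optimal up to $(\log n)^{3/2}$ for both coefficient vectors. To see why the coefficients are so hard to estimate, note that the unknown $g_i$ can move the frontier by $n^{-2/7}$ separately on each of $n^{1/7}$ intervals. One would hope to average these errors out. But selection can add to $\mu$ a small oscillation whose phase follows $g_i$. The oscillation moves the zero of $\mu$ exactly as a change in $(\beta,\gamma)$ would, and it cannot be detected without knowing the phase.

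\section{Extensions}\label{sec:ext}

This section gives three consequences of the arguments above. They are proved in Appendix \ref{app:ext}.

\subsection{Levels and Match Value Distributions}

Directions alone do not give the money value of search costs. When costs vary enough, no normalization is needed. Let $\hat F_l$ be the distribution that Lemma \ref{lem:shape} associates with $\hat\varphi_l$.

\begin{corollary}\label{cor:level}
Let Assumptions \ref{as:shock}--\ref{as:id} hold with $\theta_0\in\Theta=\Theta_K$, and let $(z_i'\gamma,z_j'\gamma)$ have support $\R^2$ under $P_\cO$. Then almost surely $\hat b\to\beta$, $\hat m\to\gamma$, $\hat\chi_i-\hat\chi_j\to\xi_i-\xi_j$, and $\hat F_l\to F_l$ weakly for $l=i,j$.
\end{corollary}

This is identification at infinity: at high costs, reservation utility falls one for one with the cost. It relies on the exponential cost specification, and I claim no rate for it.

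\subsection{Smoother Match Value Distributions}

No finite degree of smoothness of the match value distributions restores the cube-root rate.

\begin{corollary}\label{cor:smooth}
Fix an integer $s\ge3$. Restrict $\Theta_K$, and hence $\mathcal P_K$, by requiring the $s$th derivatives of $h_i,h_j$ to be bounded by $K'$ on $[-K^2,K^2]$. For sufficiently large $K'$, Theorems \ref{thm:rate} and \ref{thm:lower} hold with $2/7$ replaced by $s/(3s+1)$ and with constants that also depend on $s$ and $K'$.
\end{corollary}

\subsection{Confidence Sets}

The following construction uses sample splitting, as Takatsu and Kuchibhotla (2025) do for general optimization problems. Compute $\hat\theta$ from $n$ consumers and $Q_n$ from $n$ others. Let $N(\theta)$ count the consumers in the second group with $X_a\in A_\theta\triangle A_{\hat\theta}$. For $\alpha\in(0,1)$, put
\[
\mathcal C=\Big\{\theta\in\Theta:\ n\{Q_n(\hat\theta)-Q_n(\theta)\}\le\sqrt{2N(\theta)\log(1/\alpha)}\Big\}.
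\]

\begin{corollary}\label{cor:ci}
If Assumption \ref{as:shock} holds and $\theta_0\in\Theta$, then $\Pr(\theta_0\in\mathcal C)\ge1-\alpha$ for every $n$. If $\Theta=\Theta_K$, then $\sup_{\theta\in\mathcal C}(\|b^*-\beta^*\|+\|m^*-\gamma^*\|)=O_P(n^{-2/7})$ uniformly over $\mathcal P_K$.
\end{corollary}

\section{Conclusion}

The search order of one product pair does reveal preferences and search costs without instruments or a known match value distribution, provided the estimator allows for selection into the sample. The pairwise score estimator does so and attains the best polynomial rate, $n^{-2/7}$. A faster polynomial rate requires more data on each consumer or more assumptions, such as restrictions on how the fixed effect and the other products vary with the covariates. The exact logarithmic factor for the coefficients remains open. So does fast computation, since maximizing the score is a combinatorial problem.

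\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, M. (2017). Ordered consumer search. \emph{Journal of the European Economic Association} 15.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Choi, M., A. Y. Dai and K. Kim (2018). Consumer search and price competition. \emph{Econometrica} 86.

Fosgerau, M., P. O. Lindberg, L.-G. Mattsson and J. Weibull (2018). A note on the invariance of the distribution of the maximum. \emph{Journal of Mathematical Economics} 74.

Fox, J. T. (2007). Semiparametric estimation of multinomial discrete-choice models using a subset of choices. \emph{RAND Journal of Economics} 38.

Goeree, J. K., C. A. Holt and T. R. Palfrey (2005). Regular quantal response equilibrium. \emph{Experimental Economics} 8.

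Han, A. K. (1987). Non-parametric analysis of a generalized regression model. \emph{Journal of Econometrics} 35.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. \emph{ACM Conference on Economics and Computation}.

Komarova, T. (2026). Quantile restrictions, revealed rankings, and the limits of multinomial choice. arXiv:2608.16708.

Krief, J. M. (2014). An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model. \emph{Econometric Theory} 30.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

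Liu, J. (2021). Sequential search models: A pairwise maximum rank approach. arXiv:2104.13865.

Mammen, E. and A. B. Tsybakov (1999). Smooth discrimination analysis. \emph{Annals of Statistics} 27.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3.

Manski, C. F. (1985). Semiparametric analysis of discrete response. \emph{Journal of Econometrics} 27.

Matzkin, R. L. (1993). Nonparametric identification and estimation of polychotomous choice models. \emph{Journal of Econometrics} 58.

Mukherjee, D., M. Banerjee and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2.

Takatsu, K. and A. K. Kuchibhotla (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

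Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32.

Ursu, R., S. Seiler and E. Honka (2023). The sequential search model: A framework for empirical research. CESifo Working Paper 10264.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47.

Yan, J. and H. I. Yoo (2019). Semiparametric estimation of the random utility model with rank-ordered choice data. \emph{Journal of Econometrics} 211.
\par}

\appendix

\section{Proofs of Lemmas \ref{lem:shape}--\ref{lem:flex}}\label{app:lem}

\subsection*{Proof of Lemma \ref{lem:shape}}

The function $G$ is convex, is strictly decreasing where it is positive, and takes every positive value. Hence $\phi$ is well defined and convex. Also $G(w)+w=\E\max(\epsilon,w)\to0$ as $w\to-\infty$, so $\phi(c)+c\to0$. For $w=\phi(c)$ we have $2c+w=\E|\epsilon-w|\le(\Var\epsilon+w^2)^{1/2}$. Squaring gives $c+w\le\Var(\epsilon)/(4c)$.

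Now let $\phi$ be convex with $\phi(c)+c\to0$. A convex function with limit zero at infinity is nonincreasing and nonnegative. So $\phi(c)+c\ge0$, and the slopes of $\phi$ are at most $-1$. Let $G$ be its inverse, set to zero on $[\phi(0+),\infty)$. Then $G$ is convex with slopes in $[-1,0]$, $G(\infty)=0$, and $G(w)+w\to0$ as $w\to-\infty$. With $G'$ the right derivative, $F=1+G'$ is therefore a distribution function. It satisfies $\E(\epsilon-w)^+=\int_w^\infty(1-F)=G(w)$, and its mean is $\lim_{w\to-\infty}\{G(w)+w\}=0$. \qed

\subsection*{Proof of Lemma \ref{lem:sign}}

Let $\bar r=\max(r_i,r_j)$. The event $\bar r=T+\nu$ has probability zero. If $\bar r>T+\nu$, then $u_0<\bar r$, and every other product with $r_k\ge\bar r$ has $u_k<\bar r$. Search therefore continues until it reaches the pair. If $\bar r<T+\nu$, then either $u_0>\bar r$ or some other product has both $r_k>\bar r$ and $u_k>\bar r$. Search then ends before the pair. This proves the formula for $D$.

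Suppose $\Delta\ge0$. The event $\{D=1,Y=1\}$ is $E_1=\{v_i+\eta_i>\max(v_j+\eta_j,T)\}$. By symmetry of the shock density, $\{D=1,Y=-1\}$ has the same probability given $X$ as $E_2=\{v_j+\eta_i>\max(v_i+\eta_j,T)\}$. We have $E_2\subseteq E_1$, with equality if $\Delta=0$, and
\[
E_1\setminus E_2\supseteq\{|\eta_i-\eta_j|<\Delta,\ \eta_i>T-v_i\}.
\]
The last event has positive probability if $\Delta>0$. Since $\mu=\Pr(E_1\setminus E_2\mid X)/\Pr(D=1\mid X)$, both claims follow. The case $\Delta<0$ is symmetric. \qed

\subsection*{Proof of Lemma \ref{lem:flex}}

Let $f=H'$, and first suppose $T=(v_i+v_j)/2+t$ for a constant $t$. Then $\Pr(D=1\mid X)$ and $\Pr(D=1,Y=1\mid X)$ are, respectively,
\[
a(\Delta,t)=1-H(t-\Delta/2)H(t+\Delta/2),\qquad
\pi(\Delta,t)=\int_{t-\Delta/2}^\infty H(e+\Delta)f(e)\,de .
\]
Thus $\E[YD\mid X]=\Delta B(\Delta,t)$, where $B(\Delta,t)=\{\pi(\Delta,t)-\pi(-\Delta,t)\}/\Delta$. By dominated convergence, $B$ extends continuously to $\Delta=0$ with
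\[
B(0,t)=H(t)f(t)+2\int_t^\infty f^2>0 .
\]

Suppose all the points $(a(0,t),B(0,t))$ lie on one line. Then $B(0,t)=k_0+k_1\{1-H(t)^2\}$ for constants $k_0,k_1$. Solving for $f(t)$ shows that $f$ is continuously differentiable. Differentiating gives $Hf'-f^2=-2k_1Hf$, that is, $(\log(f/H))'=-2k_1$. Hence $(\log H)'=k_2e^{-2k_1t}$ with $k_2>0$. Since $H(\infty)=1$, we get $k_1>0$ and $H(t)=\exp(-k_2e^{-2k_1t}/(2k_1))$. This contradicts admissibility.

So three values $t_1,t_2,t_3$ give the vertices of a nondegenerate triangle. Write its centroid as $(a_0,\kappa a_0)$. For small $\omega$ and $d_0$, and all $|\Delta|\le d_0$, the triangle with vertices $(a(\Delta,t_k),B(\Delta,t_k))$ is nondegenerate and contains the segment $\{a_0\}\times[(1-\omega)\kappa a_0,(1+\omega)\kappa a_0]$. Given $X$, draw $t$ from $\{t_1,t_2,t_3\}$ with probabilities equal to the barycentric coordinates of $(a_0,\kappa a_0M/\Delta)$, reading $0/0$ as $1$. Then $\Pr(D=1\mid X)=a_0$ and $\E[YD\mid X]=\kappa a_0M$. \qed

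\section{Proof of Proposition \ref{prop:pmr}}\label{app:pmr}

(a) Each term of the ideal objective vanishes unless two consumers have the same $z_i$ or the same $x$. Both events have probability zero under Liu's Assumption 2(b).

(b) Take two inside goods, $u_0=0$, $\xi_i=\xi_j=0$, $\beta=(1,0)'$, $\gamma=1$, $\rho=1/2$ and $x_j=0$. Let match values be uniform on $[-4,4]$, so that $\phi(c)=4-4\sqrt c\in(0,4)$ for $0<c<1$. On $\{|\Delta|\le d_0\}$, choose $T=-\nu$ by Lemma \ref{lem:flex} with $M=\Delta+\omega|\Delta|\sgn x^{(2)}$. Elsewhere let $T=(v_i+v_j)/2$. Then
\begin{equation}\label{eq:example}
\mu=(\text{a function of }\Delta)+\kappa\omega|\Delta|\ind\{|\Delta|\le d_0\}\sgn x^{(2)} .
\end{equation}
Since $\Pr(D=1\mid X)\ge\min\{a_0,1-H(0)\}$, any covariate law under $P$ can be obtained by reweighting the population. Under $P$, let $x\sim N(0,I_2)$, let $-z_i$ and $-z_j$ be standard exponential, and let the three be independent. Liu's Assumption 1 holds on $[0,4]$. Liu's Assumption 2 holds because differences between consumers are normal or Laplace.

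Put $z=(z_i,z_j)$, with density $f_z$, and let $k_\sigma$ be the $N(0,\sigma^2I_2)$ density. The smoothed objective is a function of $b$ plus a function of $m$. Up to a positive factor, the first is
\[
U_n(b)=\frac1{n(n-1)}\sum_{a\ne a'}k_{\sigma_n}(z_a-z_{a'})\,\ind\{(x_a-x_{a'})'b>0\}\,\ind\{Y_a>Y_{a'}\},\qquad\|b\|=1 .
\]
Since $f_z$ is bounded, this U-statistic has variance $O(n^{-1}+n^{-2}\sigma_n^{-2})\to0$. Let $\pi=(1+\mu)/2$, and let $x^\circ$ be an independent copy of $x$. Convolution with $k_\sigma$ converges to the identity in $L^2$. Apply this for fixed $(x,x^\circ)$ and use dominated convergence. We find that $U_n(b)$ converges in probability to
\begin{align*}
U(b)&=\int f_z(z)^2\,\E\big[\ind\{(x-x^\circ)'b>0\}\pi(x,z)\{1-\pi(x^\circ,z)\}\big]dz\\
&=\text{constant}+\frac12\int f_z(z)^2\,\E[\Phi(x'b)\mu(x,z)]\,dz .
\end{align*}
Here $\Phi$ is the standard normal distribution function. The second line holds because, by symmetry, the term in $\pi(x,z)\pi(x^\circ,z)$ does not depend on $b$.

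Now $\Delta$ does not involve $x^{(2)}$. By \eqref{eq:example}, the derivative of $U(\cos t,\sin t)$ at $t=0$ is
\[
\frac{\kappa\omega}2\int f_z(z)^2\,\E\big[\Phi'(x^{(1)})\,|x^{(2)}|\,|\Delta|\,\ind\{|\Delta|\le d_0\}\big]dz>0 .
\]
So $U(b_1)>U(\beta)$ for some $b_1$ in the parameter space. For $\|b-\beta\|\le r$, $U_n(b)$ is at most the statistic obtained by replacing its first indicator with $\ind\{(x_a-x_{a'})'\beta>-r\|x_a-x_{a'}\|\}$. That statistic converges in probability by the same argument, and its limit tends to $U(\beta)$ as $r\to0$. For small $r$, therefore, no maximizer is within $r$ of $\beta=\beta^*$, with probability tending to one. \qed

The fixed effect is not essential to this example. Adding $\nu$ to both $x_i^{(1)}$ and $x_j^{(1)}$, and then removing it from utility, changes neither behavior nor the PMR objective.

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

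Let $P_n$ be the empirical law and $Q(\theta)=\E Q_n(\theta)$. By Lemma \ref{lem:sign},
\begin{equation}\label{eq:excess}
\cE(\theta):=Q(\theta_0)-Q(\theta)=\int_{A_\theta\triangle A_0}|\mu|\,dP .
\end{equation}
Put $d(\theta)=P(A_\theta\triangle A_0)$. It suffices to verify two conditions:

(i) $\sup_{\bar\Theta}|Q_n-Q|\to0$ almost surely.

(ii) If $\theta_n\in\bar\Theta$ and $d(\theta_n)\to0$, then $b_n^*\to\beta^*$ and $m_n^*\to\gamma^*$.

\noindent Indeed, (i) gives $\cE(\hat\theta)\to0$. We have $d\le\cE/t+P(|\mu|\le t)$ for all $t>0$, and $P(\mu=0)=P(\Delta=0)=0$. Hence $d(\hat\theta)\to0$, and (ii) applies.

\subsection*{Condition (i)}

Let $P'$ be the law under which $(x^{(1)},z_i^{(1)})$ is standard normal and independent of the other components of $(x,z_i,z_j)$, which keep their law. By Assumption \ref{as:id}(a), the law of $(x,z_i,z_j)$ under $P$ is absolutely continuous with respect to $P'$. Given $\varepsilon>0$, choose $\varepsilon'$ so that $P'(A)\le\varepsilon'$ implies $P(A)\le\varepsilon$.

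Let $V=(x'b^*,-z_i'm^*,z_j'm^*)$. Then $A_\theta=\{V\in U\}$ for an upper set $U\subseteq\R^3$, meaning a set closed under increases in any coordinate. Under $P'$, the density of $(V_1,V_2)$ given $V_3$ is at most $\rho^{-2}$. Choose $L$, independent of $\theta$, so that $P'((V_1,V_2)\notin[-L,L)^2)\le\varepsilon'/2$.

Using quantiles, split $\R$ into at most $2k$ intervals $I_1<I_2<\cdots$, each of which is a single point or has $V_3$-probability at most $1/k$. Let $U_r^-$ and $U_r^+$ be the intersection and the union of the sections of $U$ at points of $I_r$. They are planar upper sets, and they coincide if $I_r$ is a point. Since $U_r^+\subseteq U_{r+1}^-$, the sets $U_r^+\setminus U_r^-$ are disjoint.

Divide $[-L,L)^2$ into $k^2$ equal half-open squares. An upper set splits at most one square on each rising diagonal, so at most $2k$ in all. Replace $U_r^-$ by the union of the squares inside it. Replace $U_r^+$ by the union of the squares that meet it, together with the complement of $[-L,L)^2$. This gives sets $A^-\subseteq A_\theta\subseteq A^+$ with
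\[
P'(A^+\setminus A^-)\le\varepsilon'/2+20L^2/(\rho^2k)\le\varepsilon'
\]
for a large $k$ that does not depend on $\theta$. The sets $A^\pm$ are Boolean combinations of a bounded number of half-spaces, so they range over a Vapnik--Chervonenkis class. The uniform strong law for such classes, and the bound
\[
|Q_n(\theta)-Q(\theta)|\le|(P_n-P)Y\ind_{A^-}|+(P_n+P)(A^+\setminus A^-),
\]
give $\limsup_n\sup_{\bar\Theta}|Q_n-Q|\le2\varepsilon$ almost surely.

\subsection*{Condition (ii)}

Take $\beta^{(1)}>0$ without loss of generality. If $b^{(1)}<0$, then given $R$ the set $A_\theta\triangle A_0$ contains one of the two open half-lines ending at $p_0(R)$. By Assumption \ref{as:id}(b), $d(\theta)$ is then bounded away from zero. So eventually $b_n^{(1)}>0$, and given $R$ the set $A_{\theta_n}\triangle A_0$ is the interval between $p_{\theta_n}(R)$ and $p_0(R)$.

Every subsequence has a further subsequence along which $b_n^*\to b$, $m_n^*\to m$, and the conditional probability of that interval tends to zero almost surely. Along it, Assumption \ref{as:id}(b) gives
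\begin{equation}\label{eq:pconv}
p_{\theta_n}(R)\to p_0(R)\qquad P_\cO\text{-almost surely.}
\end{equation}
Apply \eqref{eq:pconv} to two draws that are independent given $(z_i,z_j)$, and subtract. This gives $(\tilde x-\tilde x^\circ)'(\tilde b/b^{(1)}-\tilde\beta/\beta^{(1)})=0$ almost surely. By Assumption \ref{as:id}(c), $b=\beta^*$.

Next apply \eqref{eq:pconv} to two draws that are independent given $z_j$. Since $b=\beta^*$, subtracting gives
\[
\{h_{i,n}(z_i'm_n)-h_{i,n}(z_i^{\circ\prime}m_n)\}/b_n^{(1)}\to\{g_i(z_i'\gamma)-g_i(z_i^{\circ\prime}\gamma)\}/\beta^{(1)}
\]
almost surely. Where $(z_i-z_i^\circ)'\gamma>0$, the limit is negative. As $h_{i,n}$ is nonincreasing, eventually $(z_i-z_i^\circ)'m_n>0$ there, and so $(z_i-z_i^\circ)'m\ge0$. By Assumption \ref{as:id}(c), $m=\gamma^*$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Constants $c,C>0$ depend only on $K,\rho,q_x,q_z$, and expectations of suprema are outer expectations. Let $r_n=n^{-2/7}$ and $f_\theta=Y(\ind_{A_\theta}-\ind_{A_0})$, so that $Pf_\theta=-\cE(\theta)$ and $Pf_\theta^2=d(\theta)$.

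\subsection*{Step 1: The excess risk}

The functions $\varphi_l$ in $\Theta_K$ are convex and uniformly bounded on compact subsets of $(0,\infty)$, hence uniformly Lipschitz on them. With Lemma \ref{lem:shape}, this shows that the $h_l$ are bounded and have slopes in $[-C,-c]$ on $[-K^2,K^2]$. That interval contains every $z_l'm$.

A class of uniformly bounded, uniformly Lipschitz convex functions on a compact interval has sup-norm $\varepsilon$-entropy at most $C\varepsilon^{-1/2}$ (Bronshtein, 1976). Since $|b^{(1)}|\ge\rho/K$, the same bound holds for the frontiers $p_\theta$. Moving a frontier by $\pm\varepsilon$ brackets $A_\theta$ up to probability $2K\varepsilon$. So the $L^2(P)$ bracketing numbers of $\{f_\theta\}$ and $\{|f_\theta|\}$ satisfy $\log N_{[\,]}(\varepsilon)\le C/\varepsilon$.

For a class of functions with $|f|\le1$ and $Pf^2<t^2$, Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
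\[
\E\sup_f|(P_n-P)f|\le\frac{CJ}{\sqrt n}\Big(1+\frac J{t^2\sqrt n}\Big),\qquad J=\int_0^t\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon .
\]
Here $J\le Ct^{1/2}$ for $t\le2$, so
\begin{equation}\label{eq:modulus}
\E\sup_{d(\theta)\le d}|(P_n-P)f_\theta|\le Cd^{1/4}n^{-1/2}=C(d/r_n)^{1/4}r_n^2\qquad\text{for }d\ge r_n .
\end{equation}
Assumption \ref{as:rate}(a) gives $P(|\Delta|\le t)\le Ct$. By \eqref{eq:excess} and Assumption \ref{as:rate}(b), $\cE(\theta)\ge(t/K)\{d(\theta)-Ct\}$ for $t\le1$. Taking $t=d(\theta)/(2C)$ yields
\begin{equation}\label{eq:curv}
\cE(\theta)\ge c\,d(\theta)^2 .
\end{equation}

Let $Z_n=\sup_{\Theta_K}\{|(P_n-P)f_\theta|-\cE(\theta)/2\}$. Split $\Theta_K$ into $\{d\le r_n\}$ and the shells $\{2^{k-1}r_n<d\le2^kr_n\}$. By \eqref{eq:modulus}, \eqref{eq:curv} and Markov's inequality, for $y\ge1$,
\begin{equation}\label{eq:Z}
\Pr(Z_n>yr_n^2)\le\sum_{k\ge0}\frac{C2^{k/4}}{y+c4^k}\le Cy^{-7/8}.
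\end{equation}
Since $P_nf_{\hat\theta}\ge0$, we have $\cE(\hat\theta)\le(P_n-P)f_{\hat\theta}\le Z_n+\cE(\hat\theta)/2$. So $\cE(\hat\theta)\le2Z_n$, and integrating \eqref{eq:Z} gives $\E\,\cE(\hat\theta)^{1/2}\le Cr_n$.

\subsection*{Step 2: From the excess risk to the parameters}

It remains to show that for all $\theta\in\Theta_K$,
\begin{equation}\label{eq:stab}
\|b^*-\beta^*\|+\|m^*-\gamma^*\|+\|p_\theta-p_0\|_\cO\le C\cE(\theta)^{1/2}.
\end{equation}
The left side is bounded. Take $\beta^{(1)}>0$. If $b^{(1)}<0$, the half-line argument of Appendix \ref{app:cons} and Assumption \ref{as:rate}(b)--(c) give $\cE(\theta)\ge c$, which suffices.

Let $b^{(1)}>0$ and $\varrho=\|p_\theta-p_0\|_\cO$. From here on, moments are taken under $P_\cO$. Integrating $|\mu|$ between the two frontiers gives
\[
\cE(\theta)\ge c\,\E\min(|p_\theta-p_0|,1/K)^2\ge c\varrho^2,
\]
because frontiers are bounded. Write $p_0-p_\theta=\tilde x'e+k(z_i,z_j)$, where
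\[
e=\frac{\tilde b}{b^{(1)}}-\frac{\tilde\beta}{\beta^{(1)}},\qquad
k=\frac{h_i(z_i'm)-h_j(z_j'm)}{b^{(1)}}-\frac{g_i(z_i'\gamma)-g_j(z_j'\gamma)}{\beta^{(1)}} .
\]
Then $\varrho^2\ge\E\Var(\tilde x'e\mid z_i,z_j)\ge\|e\|^2/K$. Hence $\|b^*-\beta^*\|\le C\varrho$ and $\|k\|_\cO\le C\varrho$.

Write $m=\lambda\gamma+(0,w')'$ with $\lambda=m^{(1)}/\gamma^{(1)}\ne0$, and let $t=z_i'\gamma$. Given $(t,z_j)$, the function $k$ varies only through $h_i(\lambda t+\tilde z_i'w)$. The slopes of $h_i$ are at most $-c$, so
\[
C\varrho^2\ge\E\Var(k\mid t,z_j)\ge c\,\E\Var(\tilde z_i'w\mid t,z_j)\ge c\|w\|^2/K .
\]
If $\lambda>0$, then $\|m^*-\gamma^*\|\le2\|w\|/\|m\|\le C\varrho$.

If $\lambda<0$, take two draws that are independent given $z_j$, labeled so that $t\ge t^\circ$. Then $z_i'm-z_i^{\circ\prime}m\le C\|w\|$. As $h_i$ is nonincreasing and Lipschitz, and the slopes of $g_i$ are at most $-c$, we get $k-k^\circ\ge c(t-t^\circ)-C\|w\|$. Thus $\E(t-t^\circ)^2\le C\varrho^2$, and Assumption \ref{as:rate}(d) forces $\varrho\ge c$. In both cases \eqref{eq:stab} holds. \qed

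\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

I construct two mixtures of models whose coefficients differ by order $n^{-2/7}(\log n)^{-3/2}$ and whose total variation distance tends to zero. Take $d_0,\kappa,a_0,\omega$ from Lemma \ref{lem:flex}. For small constants $c_0,c_1\in(0,1)$, put
\[
N=\lceil n^{1/7}\rceil,\quad\varepsilon=c_1N^{-2},\quad\sigma=4\log n,\quad B=4\sigma\sqrt{\log n},\quad\delta=\varepsilon/B,\quad L=2+8/\omega .
\]
Thus $\delta$ is of order $n^{-2/7}(\log n)^{-3/2}$. Throughout, $n$ is large, and constants $C$ do not depend on $n$ or $c_1$.

\subsection*{Step 1: Covariates and parameters}

Take two inside goods, $u_0=0$, $\xi_i=\xi_j=0$ and $x_j=0$. Let $\phi$ correspond to standard normal match values, so that $\phi$ is smooth with $\phi''>0$. Put $g(t)=\phi(e^t)$. Fix $w\in(0,1]$ so that $g$ varies by at most $d_0/8$ on $[0,w]$. Let $x^{(1)}$ be uniform on $[-d_0/2,d_0/2]$. Let every other component of $(x,z_i,z_j)$ be uniform on $[0,w]$, with all components independent.

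Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\psi(t)+\psi(t-1)=1$ on $[0,1]$. For $\tau\in[-B,B]^{N+1}$, let
\[
e_\tau(t)=\sum_{k=0}^N\tau_k\,\psi(Nt/w-k).
\]
For $k=1,\dots,N$, call $[(k-1)w/N,kw/N)$ \emph{cell} $k$. On it, $e_\tau$ is a convex combination of $\tau_{k-1}$ and $\tau_k$. The parameters of model $(\pm,\tau)$ are
\[
\beta_\pm=(1,\pm c_0\delta,0,\dots,0)',\quad\gamma_\pm=(1,\pm c_0\delta,0,\dots,0)',\quad g_i=g+\delta e_\tau,\quad g_j=g .
\]
The $r$th derivative of $\delta e_\tau$ is bounded by $C\varepsilon N^r\le Cc_1$ for $r\le2$, and its support lies in $[-w,2w]$. For small $c_1$, the function $\phi(c)+\delta e_\tau(\log c)$ is therefore convex. By Lemma \ref{lem:shape} it comes from a match value distribution, and $\theta_0\in\Theta_K$ for large $K$.

We have $|\Delta|\le d_0$ and $|p_0|\le d_0/4$. The covariate conditions in Assumptions \ref{as:id} and \ref{as:rate} hold for large $K$, with $\cO$ the whole support. For Assumption \ref{as:rate}(d), note that $\tilde z_i$ is uniform on its cube given any value of $z_i'\gamma_\pm$ in $[w/4,3w/4]$.

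\subsection*{Step 2: Selection}

Write $e=e_\tau(z_i^{(1)})$ and
\begin{gather*}
u=x^{(1)}+g(z_i^{(1)})-g(z_j^{(1)}),\qquad
\alpha=c_0\big\{x^{(2)}+g'(z_i^{(1)})z_i^{(2)}-g'(z_j^{(1)})z_j^{(2)}\big\},\\
\bar\Delta=u+\delta(e\pm\alpha),\qquad\bar\alpha=\alpha/\cos\alpha .
\end{gather*}
Choose $c_0$ so that $|\alpha|\le|\bar\alpha|\le\omega/4$. Taylor's formula gives $|\Delta-\bar\Delta|\le C(\delta^2+\delta\varepsilon N)\le\zeta$, where $\zeta=CN^{-3}$. Define
\begin{equation}\label{eq:Mbar}
\bar M=u+\delta\,\ind\{|u|\le L\varepsilon\}\,\{e\pm\bar\alpha\cos(u/\delta+e)\}.
\end{equation}

I claim that $|\bar M-\bar\Delta|\le(\omega/4)|\bar\Delta|$. If $|u|\le L\varepsilon$, put $y=u/\delta+e$. Since the cosine is even and 1-Lipschitz,
\[
|\bar M-\bar\Delta|=\delta|\bar\alpha|\,|\cos y-\cos\alpha|\le|\bar\alpha|\,\delta|y\pm\alpha|=|\bar\alpha|\,|\bar\Delta| .
\]
If $|u|>L\varepsilon$, then $|\bar M-\bar\Delta|\le2\varepsilon$ and $|\bar\Delta|\ge(L-2)\varepsilon=8\varepsilon/\omega$. This proves the claim.

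Let $M=\bar M$ where $|\bar\Delta|>L\zeta$, and $M=\Delta$ elsewhere. In the first case $|M-\Delta|\le(3\omega/8)|\bar\Delta|\le\omega|\Delta|$. So Lemma \ref{lem:flex} supplies a law for $\nu=-T$ with $\mu=\kappa M$, and Assumption \ref{as:rate}(b) holds. Because $\Pr(D=1\mid X)=a_0$ in every model, the covariates have the law of Step 1 under $P$, and consumers with $D=0$ carry no information. Each model belongs to $\mathcal P_K(H)$.

Both $|\kappa M|$ and $|\kappa\bar M|$ are at most $1/4$. They differ by at most $C\zeta$, on a set of probability at most $C\zeta$. The Kullback--Leibler divergence between the corresponding samples is thus at most $Cn\zeta^3\le CN^{-2}$, uniformly in $(\pm,\tau)$. By Pinsker's inequality, I may assume from now on that $Y$ has conditional mean $\kappa\bar M$.

Draw the $\tau_k$ independently from $N(0,\sigma^2)$ conditioned on $[-B,B]$. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws of the sample under the two signs.

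\subsection*{Step 3: Erasing cells}

Condition on the covariates. Outcomes with $|u_a|>L\varepsilon$ have the same law in every model and can be ignored. Let $n_k$ count the remaining consumers with $z_i^{(1)}$ in cell $k$. Its mean is at most $2Ln\varepsilon/(d_0N)$, a quantity of order $n^{4/7}$. By Chernoff's bound, with probability tending to one every $n_k$ is at most twice that quantity. Since $n\le N^7$, we may assume
\begin{equation}\label{eq:count}
n_k\varepsilon^2\le\lambda:=4Lc_1^3/d_0\qquad\text{for all }k .
\end{equation}
The constant $\lambda$ can be made as small as we wish through $c_1$.

The outcomes in cell $k$ have the probability vector
\[
\cL_k^\pm(\tau)(y)=\prod_a\frac{1+y_a(\kappa u_a+d_a)}2,\qquad
d_a=\kappa\delta\{e_a\pm\bar\alpha_a\cos(u_a/\delta+e_a)\},
\]
indexed by $y\in\{-1,1\}^{n_k}$. Let $\E_0$ denote expectation when all $d_a$ are zero, and put $W_a=Y_a/(1+\kappa u_aY_a)$. Under that law the $W_a$ are independent and centered with $|W_a|\le4/3$, and the likelihood ratio is $\prod_a(1+W_ad_a)$. We have $|d_a|\le C\varepsilon$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Jensen's inequality gives
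\begin{equation}\label{eq:minor}
\sum_y\inf_{\pm,\tau}\cL_k^\pm(\tau)(y)=\E_0\inf_{\pm,\tau}\prod_a(1+W_ad_a)
\ge\exp\Big(-\E_0\sup_{\pm,\tau}\Big|\sum_aW_ad_a\Big|-C\lambda\Big).
\end{equation}

To bound the supremum, fix the sign and symmetrize with independent Rademacher variables $s_a$. Given $W_a$, the product $W_ad_a$ is a $C\delta$-Lipschitz function of $e_a$, bounded by $C\delta$ at $e_a=0$. The contraction inequality states that $\E\sup|\sum s_a\Gamma_a(e_a)|\le2\E\sup|\sum s_ae_a|$ for 1-Lipschitz functions $\Gamma_a$ that vanish at zero (Ledoux and Talagrand, 1991, Theorem 4.12). Each $e_a$ is a fixed convex combination of $\tau_{k-1}$ and $\tau_k$, so $\E\sup_\tau|\sum s_ae_a|\le2B\sqrt{n_k}$. Hence
\[
\E_0\sup_{\pm,\tau}\Big|\sum_aW_ad_a\Big|\le C\delta(1+B)\sqrt{n_k}\le C\sqrt\lambda .
\]
For small $\lambda$, the sum in \eqref{eq:minor} is at least $1/2$. Normalize the infimum to a probability vector $\Pi_k$, which does not depend on $(\pm,\tau)$. Then $\tilde\cL_k^\pm(\tau)=2\cL_k^\pm(\tau)-\Pi_k$ is a probability vector for every $\tau\in[-B,B]^{N+1}$.

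The outcomes can therefore be generated by tossing a fair coin for each cell, independently of $\tau$. On heads the cell is \emph{erased}, and its outcomes are drawn from $\Pi_k$. On tails they are drawn from $\tilde\cL_k^\pm(\tau)$. Revealing the coins can only increase the total variation distance, so condition on them.

Call a maximal block of consecutive unerased cells a \emph{run}. Different runs involve disjoint sets of the $\tau_k$, so their outcomes are independent under both $\mathbb P_+$ and $\mathbb P_-$. Except with probability $N2^{-\lfloor\log n\rfloor}\to0$, every run has fewer than $\lfloor\log n\rfloor$ cells and so involves at most $\log n$ of the $\tau_k$.

\subsection*{Step 4: One run}

Fix such a run, and now let $\tau\in\R^\ell$, $\ell\le\log n$, be the coefficients it involves. Let $\Lambda^\pm(\tau)$ be the tensor product of the $\tilde\cL_k^\pm(\tau)$ over the run. The formulas define this vector for every $\tau\in\R^\ell$, although it may have negative entries outside $[-B,B]^\ell$. In this step $\E$ refers to the untruncated law $\tau\sim N(0,\sigma^2I_\ell)$. Since $\sigma^2/B^2=1/(16\log n)$,
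\begin{equation}\label{eq:mgf}
\E\exp(2\|\tau\|^2/B^2)=(1-4\sigma^2/B^2)^{-\ell/2}\le C .
\end{equation}

Write $\tau=\tau^\perp+s(1,\dots,1)'$, where $s$ is the mean of the coordinates. Then $s\sim N(0,v)$ is independent of $\tau^\perp$, with $v=\sigma^2/\ell\ge16\log n$. Throughout the run $e_a=e_a^\perp+s$, where $e_a^\perp$ is computed from $\tau^\perp$. For fixed $\tau^\perp$, complex $s$ and real $\vartheta$, define $\Lambda(s,\vartheta)$ by the same tensor product with
\[
d_a=\kappa\delta\{e_a^\perp+s+\bar\alpha_a\cos(u_a/\delta+e_a^\perp+\vartheta)\}.
\]
The two hypotheses differ only by half a period in the phase:
\[
\Lambda^+(\tau)=\Lambda(s,s),\qquad\Lambda^-(\tau)=\Lambda(s,s+\pi).
\]

For complex $d$ we have $\E_0|1+W_ad|\le(1+2|d|^2)^{1/2}\le\exp|d|^2$. So the factor of $\Lambda$ for cell $k$ has $\ell^1$ norm at most $3\exp\sum_a|d_a|^2$. In that cell $|d_a|^2\le2\kappa^2\delta^2(1+|\tau_{k-1}^\perp+s|^2+|\tau_k^\perp+s|^2)$, and $n_k\delta^2\le\lambda/B^2$ by \eqref{eq:count}. Taking $4\kappa^2\lambda\le1$, we obtain
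\begin{equation}\label{eq:norm}
\|\Lambda(s,\vartheta)\|_1\le4^\ell\exp\big\{(\|\tau^\perp\|^2+\ell|s|^2)/B^2\big\},\qquad\text{where }4^\ell\le n^{3/2}.
\end{equation}

The vector $\Lambda$ is a polynomial in $s$ and a trigonometric polynomial in $\vartheta$. Write $\Lambda(s,\vartheta)=\sum_{r\in\mathbb Z}\Lambda_r(s)e^{\mathrm ir\vartheta}$. Each Fourier coefficient $\Lambda_r(s)$ is a polynomial that obeys the bound \eqref{eq:norm}, and
\[
\Lambda^+(\tau)-\Lambda^-(\tau)=2\sum_{r\text{ odd}}\Lambda_r(s)e^{\mathrm irs}.
\]
Completing the square in the Gaussian integral over $s$ gives
\[
\E[\Lambda_r(s)e^{\mathrm irs}]=e^{-r^2v/2}\,\E\Lambda_r(s+\mathrm irv).
\]
The imaginary shift multiplies the bound \eqref{eq:norm} by $\exp(\ell r^2v^2/B^2)$, which is at most $e^{r^2v/4}$ because $\ell v=\sigma^2\le B^2/4$. With \eqref{eq:mgf},
\[
\big\|\E[\Lambda^+(\tau)-\Lambda^-(\tau)]\big\|_1\le Cn^{3/2}\sum_{r\text{ odd}}e^{-r^2v/4}\le Cn^{-5/2}.
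\]

It remains to restore the truncation. The event $\Omega=\{\max_k|\tau_k|>B\}$ has probability at most $2\ell n^{-8}$. By \eqref{eq:mgf}, \eqref{eq:norm} and the Cauchy--Schwarz inequality,
\[
\E\big[\|\Lambda^\pm(\tau)\|_1\ind_\Omega\big]\le Cn^{3/2}(\ell n^{-8})^{1/2}\le Cn^{-2}.
\]
Therefore $\|\E[\Lambda^+(\tau)-\Lambda^-(\tau)\mid\Omega^c]\|_1\le Cn^{-2}$. The left side is twice the total variation distance between the two laws of the outcomes in the run.

\subsection*{Step 5: The bounds for the coefficients}

There are at most $N$ runs, and total variation is subadditive over independent components. Adding the probabilities of the exceptional events in Step 3, the distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $CNn^{-2}+o(1)\to0$. So the two error probabilities of any test of the sign add up to at least $1-o(1)$.

Now $\|\beta_+^*-\beta_-^*\|\ge c_0\delta$. An estimate at distance less than $c_0\delta/2$ from $\beta^*$ reveals the sign. Hence for any estimator there is a model $(\pm,\tau)$ in which the error is at least $c_0\delta/2$ with probability at least $1/2-o(1)$. The same argument applies to $\gamma^*$.

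\subsection*{Step 6: The bound for the frontier}

Use the same models with $c_0=0$. Then $\bar\Delta=\Delta$, and we may take $M=\bar M$. Let $\tau_k\in\{-B,B\}$ for odd $k<N$, and $\tau_k=0$ otherwise. The corresponding bumps do not overlap. By \eqref{eq:Mbar}, flipping one sign changes $\mu$ by at most $C\varepsilon$ on a set of probability at most $C\varepsilon/N$. The Kullback--Leibler divergence between the two samples is at most $Cn\varepsilon^3/N\le Cc_1^3$, so their total variation distance is at most $1/2$ for small $c_1$.

The same flip moves $p_0$ by $2\varepsilon/N$ in $L^1(P_\cO)$, on the support of that bump. Following Assouad's argument, average over all signs. Any estimator then has expected $L^1$ error at least $\varepsilon/(2N)$ on each of the $\lfloor N/2\rfloor$ supports. The total is of order $\varepsilon$, hence of order $n^{-2/7}$, and the $L^2$ error is no smaller. \qed

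\section{Proofs of Corollaries \ref{cor:level}--\ref{cor:ci}}\label{app:ext}

\subsection*{Proof of Corollary \ref{cor:level}}

By the Arzel\`a--Ascoli theorem, $\Theta_K$ is compact when the $\varphi_l$ are given the topology of locally uniform convergence. Let $\theta$ be a limit point of $\hat\theta$. Theorem \ref{thm:cons} gives $b=\lambda_1\beta$ and $m=\lambda_2\gamma$ with $\lambda_1,\lambda_2>0$, and \eqref{eq:pconv} gives $p_\theta=p_0$ almost surely under $P_\cO$. By continuity and the support condition,
\[
h_i(\lambda_2t)/\lambda_1-g_i(t)=h_j(\lambda_2t')/\lambda_1-g_j(t')\qquad\text{for all }t,t'\in\R .
\]
So both sides equal one constant. As $t\to\infty$, the left side is $e^t-e^{\lambda_2t}/\lambda_1+\chi_i/\lambda_1-\xi_i+o(1)$. This forces $\lambda_1=\lambda_2=1$. The constant is then $\chi_i-\xi_i$, and likewise $\chi_j-\xi_j$. Hence $\varphi_l=\phi_l$ for $l=i,j$.

All limit points thus share the true $(\beta,\gamma,\xi_i-\xi_j,\phi_i,\phi_j)$. Since $\phi_l$ is strictly decreasing, the inverses $\hat G_l$ converge pointwise to $G_l$. They are convex, so their right derivatives $\hat F_l-1$ converge to $F_l-1$ at every continuity point of $F_l$. \qed

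\subsection*{Proof of Corollary \ref{cor:smooth}}

Bounded functions with a bounded $s$th derivative on a compact interval have sup-norm entropy at most $C\varepsilon^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). In Appendix \ref{app:rate}, \eqref{eq:modulus} then holds with $r_n=n^{-s/(3s+1)}$ and with exponent $(1-1/s)/2<1/2$ in place of $1/4$. The tail in \eqref{eq:Z} becomes at most $Cy^{-3/4}$, which still gives $\E\,\cE(\hat\theta)^{1/2}\le Cr_n$. Step 2 is unchanged.

In Appendix \ref{app:lower}, take $N=\lceil n^{1/(3s+1)}\rceil$, $\varepsilon=c_1N^{-s}$ and $\zeta=CN^{1-2s}$. The derivatives of $\delta e_\tau$ up to order $s$ are bounded by $Cc_1$. We have $n\zeta^3\le CN^{4-3s}\to0$ and $n\varepsilon^3/N\le c_1^3$. Also $n\varepsilon/N$ is of order $N^{2s}$, and $N2^{-\lfloor\log n\rfloor}\to0$. These are the only properties of $N$, $\varepsilon$ and $\zeta$ that the proof uses. \qed

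\subsection*{Proof of Corollary \ref{cor:ci}}

Condition on the first group and on the covariates of the second. Then $n\{Q_n(\hat\theta)-Q_n(\theta_0)\}$ is a sum of $N(\theta_0)$ independent variables with values $\pm1$. Their means are nonpositive by Lemma \ref{lem:sign}. Hoeffding's inequality gives the coverage.

For the second claim, define $Z_n$ as in Appendix \ref{app:rate} on the second group. Both $Z_n$ and $\cE(\hat\theta)$ are $O_P(r_n^2)$, and
\[
Q_n(\hat\theta)-Q_n(\theta)\ge\tfrac12\cE(\theta)-\tfrac32\cE(\hat\theta)-2Z_n .
\]
The maximal inequality for $\{|f_\theta|\}$ and \eqref{eq:curv} give, uniformly in $\theta$,
\[
N(\theta)/n\le d(\theta)+d(\hat\theta)+O_P(n^{-1/2})\le C\cE(\theta)^{1/2}+O_P(r_n).
\]
Since $(r_n/n)^{1/2}\le r_n^2$, every $\theta\in\mathcal C$ satisfies
\[
\cE(\theta)\le C\cE(\theta)^{1/4}n^{-1/2}+O_P(r_n^2)\le\tfrac12\cE(\theta)+Cn^{-2/3}+O_P(r_n^2).
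\]
Thus $\sup_{\theta\in\mathcal C}\cE(\theta)=O_P(r_n^2)$, and \eqref{eq:stab} completes the proof. \qed

\end{document}
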